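# Real Estate Milestones with Buyers Who Can Wait: Sharp Worst-Case Bounds on the Extra Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deterministic real estate pricing model of Razumovskiy, Gerasimova and Karenin, which has rigid sales and revenue milestones and a property value that grows during construction. We determine how far its guarantees extend to buyers who can postpone a purchase. For a seller who commits to posted prices and breaks buyers' ties, we find the exact worst-case factor by which total demand must grow to keep the same milestones, stock and revenue. If the discounted value grows $\rho$ times, this factor is $\ln\rho+O(1)$ over regular purchase propensities and $\frac23\ln\rho+O(1)$ for valuations uniform on an interval $[0,\bar p]$. The lower bounds hold for every posted price path, even with constant demand and unlimited stock.

## 1 Introduction

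Dynamic pricing of a limited stock over a fixed horizon is a classical subject of revenue management [1]. In real estate the timing of sales matters along with their total, because lenders require given amounts of sales and revenue by given dates. Besbes and Maglaras [2] introduced such milestones and showed that the optimal price tracks the most stringent of them.

Razumovskiy, Gerasimova and Karenin [3] extended this result to variable total demand. For a linear purchase propensity they also included the time value of money $\varphi(t)$ and a factor $\kappa(t)$ by which construction raises the willingness to pay. Their buyers decide on arrival, and under this assumption $\kappa$ can be absorbed into $\varphi$. However, a growing $\kappa$ gives buyers a reason to come back later, and a delay is exactly what a milestone forbids.

Buyers who time their purchases have been studied since Stokey [4]. Board [5] solved the commitment problem with varying incoming demand. Chen and Farias [6] and Chen, Farias and Trichakis [7] gave guarantees for simple policies under which waiting does not pay. These models have no intermediate milestones. Closer in motivation are Glazer, Hassin and Nowik [8], whose consumers prefer late consumption but fear a shortage, and Papanastasiou, Xiao and Yang [9], who study advance sales as a source of finance. We know of no earlier bound on the cost of meeting the milestones of [2, 3] when buyers can wait.

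We borrow three ideas. Measuring a disadvantage by the additional buyers needed to offset it is due to Bulow and Klemperer [10]. Selling an unfinished property to low types and a finished one to high types is quality screening in the sense of Mussa and Rosen [11]. The description of regularity through the convexity of the reciprocal of the survival function is also known; see [12].

Section 2 sets up the model. Section 3 proves the lower bound and the matching upper bound for regular propensities. Section 4 treats the linear case, Section 5 the number of milestones, and Section 6 gives numerical values.

### 1.1 Main results and contributions

Take a policy that meets all milestones in the model of [3], with prices at or above the revenue-maximizing price. Now let buyers wait, multiply total demand by $A$, and allow the seller to commit to any price path. We ask which $A$ lets the seller meet the same milestones, sell the same stock and earn the same revenue.

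First, we find the exact worst-case threshold over all regular propensities, as a function of the growth $\rho$ of the buyers' discounted value (Theorem 1). It exceeds $1$ for every $\rho>1$ and is unbounded. So no modification of the algorithm of [3] can preserve its guarantees for such buyers. At $\rho=1.3$ the threshold is about $1.78$.

Secondly, we find the exact threshold for the linear propensity $\max(a-bp,0)$ with $a\le1$ (Theorem 2). At $\rho=1.3$ it is about $1.056$.

Finally, for regular propensities, non-decreasing $\varphi\kappa$ and unrestricted growth, the threshold for $k\ge2$ milestone dates is exactly $k$ (Theorem 3).

The upper bounds are existence results in which the seller breaks buyers' ties. The lower bounds hold however ties are broken.

## 2 Basic model

A stock $S>0$ is sold on $[0,T]$. Buyers arrive at a piecewise continuous rate $\Lambda(t)\ge0$. The functions $\varphi,\kappa$ are positive and continuous, and $\zeta=\varphi\kappa$. As in [3], the posted price is $\kappa(t)p(t)$, and we call $p(t)\in[0,\infty]$ the pricing policy. An infinite price closes sales.

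The purchase propensity $v:[0,\infty)\to[0,1]$ is continuous, non-increasing and not identically zero, with $pv(p)\to0$ as $p\to\infty$. Let $p^*$ maximize $pv(p)$, and put $x^*=v(p^*)$ and $\bar p=\inf\{p:v(p)=0\}\le\infty$. We call $v$ *regular* if:

1. $v$ is strictly decreasing on $[p^*,\bar p)$, with inverse $v^{-1}$ there;
2. $r(x)=xv^{-1}(x)$, with $r(0)=0$, is strictly concave on $[0,x^*]$.

**Remark 1.** For smooth $v$, condition 2 says that $p+v(p)/v'(p)$ is strictly increasing. This is the monotonicity used in [3]. Condition 3 there is printed in the opposite direction, but the remark following it shows the intended one.

For regular $v$ and $0\le q<\bar p$ let
$$\pi(q)=\max_{0\le x\le x^*}\big(r(x)-qx\big)>0 .$$
The maximizer $x_q$ is unique and positive, and it is continuous and non-increasing in $q$. We put $p_q=v^{-1}(x_q)$, so that $\pi(q)=(p_q-q)x_q$ and $x_0=x^*$.

When buyers decide on arrival, cumulative sales and revenue are
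$$S(\tau)=\int_0^\tau v(p(t))\Lambda(t)\,dt,\qquad R(\tau)=\int_0^\tau\zeta(t)p(t)v(p(t))\Lambda(t)\,dt .$$
The milestones at dates $0<\tau_1<\dots<\tau_k=T$ and the stock constraint are
$$S(\tau_i)\ge S_i,\qquad R(\tau_i)\ge R_i\qquad(1\le i\le k),\tag{1}$$
$$S(T)=S.\tag{2}$$
A *plan* is a policy $p^0(t)\ge p^*$ satisfying (1) and (2). This is the price range in which the algorithms of [3] work. We write $S^0,R^0$ for the sales and revenue of the plan.

### 2.1 Buyers who can wait

Each buyer has a type $\theta$ and is willing to pay $\kappa(t)\theta$ at time $t$. A fraction $v(p)$ of arrivals have type at least $p$, and the remaining fraction $1-v(0)$ never buy. Buyers share a positive continuous discount function $\delta$, which may differ from $\varphi$. Buying at time $t$ gives the payoff
$$\xi(t)\,(\theta-p(t)),\qquad \xi=\delta\kappa .$$

The seller commits to $p(\cdot)$. A buyer may buy at any time from arrival until $T$, or abstain and get $0$. A *response* assigns an optimal choice to almost every buyer, measurably and possibly at random. We consider only policies that admit a response. Then $S(\tau)$ is the mass of purchases made by time $\tau$, and each purchase at time $t\le\tau$ contributes $\zeta(t)p(t)$ to $R(\tau)$.

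The *growth* of an instance is
$$\sup_{t_1<\dots<t_m}\ \prod_{j<m}\max\Big(1,\frac{\xi(t_{j+1})}{\xi(t_j)}\Big).$$
It equals $\xi(T)/\xi(0)$ for non-decreasing $\xi$, and $1$ for non-increasing $\xi$.

We say that a factor $A>0$ *suffices* for a plan if, with demand $A\Lambda$ and buyers who can wait, some policy and response satisfy (1), (2) and $R(T)\ge R^0(T)$.

**Remark 2.** The plan itself can fail completely. Let $v(p)=\max(1-p,0)$ and $\varphi=\delta=1$, and let $\kappa$ be strictly increasing. Suppose the intermediate milestones are positive but not binding. The policy of [3] then has the form $p(t)=\frac12(1+q/\kappa(t))$ with $q\ge0$, so the payoff is $\kappa(t)(\theta-\frac12)-\frac q2$. This is negative for $\theta<\frac12$ and strictly increasing in $t$ for $\theta>\frac12$. Nothing is sold before $T$, however large the demand.

## 3 Regular purchase propensity

For $\rho\ge1$ define $A_{\rm reg}(\rho)$ parametrically by
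$$A_{\rm reg}=\frac1{s^2+s-1},\qquad \ln\rho=A_{\rm reg}-\frac1s+2\ln s,\qquad \frac{\sqrt5-1}2<s\le1 .\tag{3}$$
Lemma 1 will show that this defines a continuous increasing function with $A_{\rm reg}(1)=1$.

**Theorem 1.**

*(a) If $v$ is regular and the growth is at most $\rho$, then every $A>A_{\rm reg}(\rho)$ suffices for every plan.*

*(b) Let $\rho>1$ and $A<A_{\rm reg}(\rho)$. There is an instance with regular $v$, with $\Lambda=\varphi=\delta=1$, and with non-decreasing $\kappa$ of growth $\rho$, that has the following property. The policy $p\equiv p^*$ is a plan, but with demand $A\Lambda$ and buyers who can wait no policy and response satisfy (1), even if the stock is unlimited.*

The reason for the loss is that early buyers form a band of types. Those below the band find the price too high, and those above it prefer to wait. A wide band requires a rapidly rising price, and the price has limited room to rise.

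### 3.1 Two reference propensities

To treat the linear case at the same time, let $w$ be one of
$$w_1(p)=\min(1,1/p),\qquad w_2(p)=\max(1-p,0).$$
Put $\sigma=1$ for $w_1$ and $\sigma=\frac12$ for $w_2$. Then $w(\sigma)=\sigma$, and $pw(p)\le\sigma^2$ for all $p$. We set $w=1$ on negative numbers and $w(\infty)=0$.

Fix $c\in(0,1)$. Consider pairs $0<y<h<\infty$, with $h\le1$ in the case of $w_2$. Such a pair is *admissible* if
$$w(y)-w(h)\ge c\sigma,\qquad y\,\big(w(y)-w(h)\big)\ge c\sigma^2 .\tag{4}$$
In words, selling to the band $[y,h]$ at price $y$ gives at least a fraction $c$ of the sales and revenue of the price $\sigma$.

Solving (4) shows that $(y,h)$ is admissible exactly when $h$ is in the range below and $\ell(h)\le y\le u(h)$. The table also defines a number $\bar u$ and a function $f$.

| | $w_1$ | $w_2$ |
|---|---|---|
| range of $h$ | $[\frac1{1-c},\infty)$ | $[\sqrt c,1]$ |
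| $\ell(h)$ | $\frac{ch}{h-1}$ | $\frac12\big(h-\sqrt{h^2-c}\big)$ |
| $u(h)$ | $\frac h{1+ch}$ | $h-\max\big(\ell(h),\frac c2\big)$ |
| $\bar u=\sup u$ | $1/c$ | $1-c/2$ |
| $f(y)$ | $\frac{1-cy}{cy^2}$ | $\frac{\min(4y,2)}c$ |

In both cases $\ell$ is decreasing, $u$ is continuous and strictly increasing, $w(\bar u)=c\sigma$, and
$$u^{-1}(y)=y+1/f(y).\tag{5}$$
The function $f$ is continuous and non-negative on the closure of the range of $u$. Define
$$F(h)=\ln\frac{h-\ell(h)}{h-u(h)}+\int_{u(h)}^{\bar u}f(y)\,dy,\qquad L(c)=\max_hF(h).\tag{6}$$
The maximum exists by compactness for $w_2$, and by the next lemma for $w_1$.

**Lemma 1.** *For $w_1$, the function $L$ decreases continuously and strictly from $\infty$ to $0$ on $(0,1)$. For $\rho>1$ we have $L(1/A_{\rm reg}(\rho))=\ln\rho$.*

*Proof.* As $h$ varies, $\ell$ runs over $(c,1]$. From $1/h=1-c/\ell=1/u-c$ we get
$$\frac{h-\ell}{h-u}=\frac{1+c-\ell}{cu},\qquad \int_u^{1/c}f=\frac1c-\frac1\ell+\ln(cu).$$
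Hence $F=\frac1c-\frac1\ell+\ln(1+c-\ell)$. This is strictly concave in $\ell$. Its maximum is at the root $\ell=s\in(c,1)$ of $s^2+s-1=c$, which gives (3). Moreover $L'(c)=s^{-2}-c^{-2}<0$. The limits at $0$ and $1$ follow from $L=\frac1c-\frac1s+2\ln s$. ∎

### 3.2 A lower bound for every pricing policy

Let $\rho>1$ and $N\ge1$, and put $\kappa_i=\rho^{i/N}$. A *chain* consists of admissible pairs $(y_i,h_i)$ for $0\le i<N$ and a number $y_N\le\bar u$ such that
$$\kappa_i(h_i-y_i)\ge\kappa_j(h_i-y_j)\qquad(0\le i<j\le N).\tag{7}$$
With $\gamma=1-\rho^{-1/N}$, the case $j=i+1$ reads
$$y_{i+1}-y_i\ge\gamma\,(h_i-y_i)>0.\tag{8}$$

**Lemma 2.** *Let $A<1/c$. There is an instance with $N+1$ milestone dates, regular $v$, $\Lambda=\varphi=\delta=1$, and non-decreasing $\kappa$ of growth $\rho$, for which the following holds. The policy $p\equiv p^*$ is a plan, and if (1) can be met with demand $A\Lambda$ and buyers who can wait, then a chain exists. For $w=w_2$ one can take $v=w_2$.*

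*Proof.* Choose $\varepsilon>0$ with $(1-\varepsilon)/A>c$. For $w_2$ take $v=w_2$. For $w_1$ take
$$v(p)=\min\Big(1,\frac{(1/p-\varepsilon)_+}{1-\varepsilon}\Big),$$
for which $r(x)=x/(\varepsilon+(1-\varepsilon)x)$. In both cases $v$ is regular, $p^*=x^*=\sigma$, $\bar p<\infty$, and
$$v(y)-v(h)\le\frac{w(y)-w(h)}{1-\varepsilon}\qquad(0\le y\le h).\tag{9}$$

Let $M>2$, put $T=M^N$, and define the windows $W_i=[2M^{i-1},M^i]$ for $0\le i\le N$. Let $\kappa$ equal $1$ on $[0,1]$, equal $\kappa_i$ on $W_i$, and be linear in the remaining gaps. The milestone dates are the numbers $M^i$. The milestones are the sales and revenue of $p\equiv\sigma$ in the basic model, and the stock is $\sigma T$.

Suppose a policy and response satisfy (1). By time $M^i$, sales are at least $\sigma|W_i|$ and revenue is at least $\kappa_i\sigma^2|W_i|$. The buyers who arrived before $W_i$ have mass $2A|W_i|/(M-2)$, and each has paid at most $\kappa_i\bar p$ by then.

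Now consider the buyers arriving in $W_i$. The fraction of them who buy in $W_i$ is at least $\frac\sigma A-\frac2{M-2}$. Their average payment in $W_i$, divided by $\kappa_i$, is at least $\frac{\sigma^2}A-\frac{2\bar p}{M-2}$. Fix $M$ so large that these two bounds exceed $\frac{c\sigma}{1-\varepsilon}$ and $\frac{c\sigma^2}{1-\varepsilon}$ respectively.

Let $\mu_j=\inf_{W_j}p$. It is finite because sales occur in $W_j$. Buyers who arrive at the same moment of $W_i$ and buy in $W_i$ all pay $\kappa_iy$, where $y\ge\mu_i$ is the lowest value of $p$ remaining in that window. Their types satisfy $\theta\ge y$ and $\kappa_i(\theta-y)\ge\kappa_j(\theta-\mu_j)$ for all $j>i$. Equivalently,
$$y\le\theta\le g_i(y):=\min_{j>i}\frac{\kappa_j\mu_j-\kappa_iy}{\kappa_j-\kappa_i},\qquad g_N:=\infty .$$
Both $g_i$ and $G_i(y):=\big(w(y)-w(g_i(y))\big)_+$ are non-increasing. By (9) and averaging over arrival times,
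$$G_i(\mu_i)\ge c\sigma,\qquad y'G_i(y')\ge c\sigma^2\ \text{ for some }y'\ge\mu_i .$$

We claim that a single $y_i\ge\mu_i$ satisfies both $G_i(y_i)\ge c\sigma$ and $y_iG_i(y_i)\ge c\sigma^2$. If $\mu_i\ge\sigma$, take $y_i=\mu_i$. If $y'\le\sigma$, take $y_i=y'$. Otherwise $\mu_i<\sigma<y'$, and $y_i=\sigma$ works because
$$\sigma G_i(\sigma)\ge\sigma^2-\sigma w(g_i(\sigma))\ge y'w(y')-y'w(g_i(y'))\ge c\sigma^2 .$$

For $i<N$ put $h_i=g_i(y_i)$, truncated at $1$ in the case of $w_2$. The pair $(y_i,h_i)$ is admissible. Inequality (7) follows from $h_i\le g_i(y_i)$ and $y_j\ge\mu_j$. Finally, $w(y_N)\ge c\sigma$ gives $y_N\le\bar u$. ∎

**Lemma 3.** *If $\ln\rho>L(c)$, then no chain exists for sufficiently large $N$.*

*Proof.* Given a chain, let $j$ be the last index with $y_j\le u(h_0)$. By (7) and $y_0\ge\ell(h_0)$,
$$\frac jN\ln\rho\le\ln\frac{h_0-\ell(h_0)}{h_0-u(h_0)}.\tag{10}$$
For $j<i<N$ we have $u(h_0)<y_i\le u(h_i)$. Hence (5) and (8) give $f(y_i)(y_{i+1}-y_i)\ge\gamma$.

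At most $\bar u/\sqrt\gamma$ of these steps are longer than $\sqrt\gamma$. Let $\omega$ be the modulus of continuity of $f$ on the closure of the range of $u$. Each of the other steps satisfies
$$\gamma\le\int_{y_i}^{y_{i+1}}f+\omega(\sqrt\gamma)(y_{i+1}-y_i).$$
Summing, we obtain
$$(N-j-1)\gamma\le\int_{u(h_0)}^{\bar u}f+\bar u\big(\omega(\sqrt\gamma)+\sqrt\gamma\big).\tag{11}$$
As $N\to\infty$ we have $\gamma\to0$ and $N\gamma\to\ln\rho$. Adding (10) and (11) gives $\ln\rho\le F(h_0)+o(1)\le L(c)+o(1)$, uniformly over chains. For large $N$ this contradicts the assumption. ∎

### 3.3 Meeting the milestones with a given stock

For the upper bound, wide bands are not enough. Low early prices use more units per unit of revenue, and buyers who wait use stock later. We control the stock with a family of price paths, one for each shadow cost $q$ of a unit.

Let $v$ be regular and $0<c\le1$. Fix dates $t_1<\dots<t_m$ and write $\xi_j=\xi(t_j)$. A *$c$-ladder* consists of functions $P_j(q)<H_j(q)\le\bar p$ of $q\in[0,\bar p)$. Each $P_j$ is continuous and non-decreasing, $q<P_1(q)\le\dots\le P_m(q)$, and:

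- **(L1)** $\xi_j(\theta-P_j(q))>\xi_i(\theta-P_i(q))$ whenever $i>j$ and $P_j(q)<\theta<H_j(q)$;
- **(L2)** $(p-q)\big(v(p)-v(H_j(q))\big)\ge c\,\pi(q)$ whenever $P_1(q)\le p\le P_j(q)$;
- **(L3)** $v(P_j(0))-v(H_j(0))\ge c\,x^*$.

**Lemma 4.** *If every finite set of dates has a $c$-ladder, then every $A>1/c$ suffices for every plan. If $\zeta$ is non-decreasing, ladders are needed only for subsets of the milestone dates.*

*Proof.* **Step 1: finitely many sale dates.** Write $A=\alpha\beta$ with $\alpha c>1$ and $\beta>1$. In the basic model with demand $\beta\Lambda$, define $p^1$ by $v(p^1)=v(p^0)/\beta$. This policy has the same sales as the plan, at strictly higher prices wherever it sells. Its revenue therefore exceeds $R^0(\tau_i)$ whenever $R^0(\tau_i)>0$.

Take a grid $0=t_0<t_1<\dots<t_m=T$ containing the milestone dates. With integrals over $(t_{j-1},t_j]$, put
$$K_j=\int\beta\Lambda,\qquad X_j=\int v(p^1)\beta\Lambda,\qquad B_j=\int p^1v(p^1)\beta\Lambda .$$
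By uniform continuity of $\zeta$, a fine enough grid gives, for all $i$,
$$\sum_{t_j\le\tau_i}X_j=S^0(\tau_i),\qquad\sum_{t_j\le\tau_i}\zeta(t_j)B_j\ge R^0(\tau_i).\tag{12}$$
If $\zeta$ is non-decreasing, the milestone dates alone give (12).

Delete each date with $X_j=0$, add its $K_j$ to the next remaining date if there is one, and renumber. Then $B_j>0$ and
$$X_j\le x^*K_j,\qquad B_j-qX_j\le K_j\pi(q)\quad(0\le q<\bar p).\tag{13}$$
We sell only at the remaining dates. With demand $A\Lambda$, the buyers whose first sale date is $t_j$ have mass $\alpha K_j$. We call them cohort $j$.

**Step 2: the prices.** Take a $c$-ladder for these dates. For a positive price vector $\mathbf p=(p_1,\dots,p_m)$ define quotas recursively by
$$Q_j=\max\Big(\frac{B_j}{p_j},\ \sum_{i\le j}X_i-\sum_{i<j}Q_i\Big).$$
They are continuous in $\mathbf p$ and satisfy
$$p_jQ_j\ge B_j,\qquad\sum_{i\le j}Q_i\ge\sum_{i\le j}X_i,\qquad Q_j\le\max(B_j/p_j,X_j).\tag{14}$$

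Choose $U$ with $P_m(0)<U<\bar p$ and $\alpha Uv(U)\sum_iK_i<\min_jB_j$. Let $\mathcal B=\prod_j[P_j(0),U]$, and let $D(\mathbf p)$ be the set of sales vectors $\mathbf n$ produced by responses to $\mathbf p$.

The set $D(\mathbf p)$ is non-empty and convex. The graph of $D$ is closed. Indeed, an option that is strictly suboptimal for a buyer at $\mathbf p$ remains so near $\mathbf p$, so a weak-* limit of responses, viewed as choice probabilities, is a response to the limiting prices. By Kakutani's theorem, the correspondence
$$(\mathbf p,\mathbf n)\mapsto\big\{\operatorname{proj}_{\mathcal B}(\mathbf p+\mathbf n-Q(\mathbf p))\big\}\times D(\mathbf p)$$
has a fixed point in $\mathcal B\times[0,\alpha\sum_iK_i]^m$.

At this point $\mathbf p$ is interior. If $p_j=U$, then $n_j<B_j/U\le Q_j$, so the map would lower $p_j$. If $p_j=P_j(0)$, then by (L1) the members of cohort $j$ with types in $(P_j(0),H_j(0))$ buy at $t_j$. By (L2), (L3), (13) and (14),
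$$n_j\ge\alpha cK_j\max\big(\pi(0)/p_j,\,x^*\big)>Q_j,$$
so the map would raise $p_j$.

Therefore $\mathbf n=Q(\mathbf p)$, and $p_j>P_j(0)$ for all $j$. By (12) and (14), the milestones hold, $R(T)\ge R^0(T)$, and at least $S$ units are sold.

**Step 3: the stock.** Let $j_0\ge0$ be the last index with $\sum_{i\le j_0}n_i=\sum_{i\le j_0}X_i$. By the definition of the quotas, $p_in_i=B_i$ for $i>j_0$. It remains to show that $\sum_{i>j_0}n_i\le\sum_{i>j_0}X_i$.

Let $\lambda_i$ be the largest $q$ with $P_i(q)\le p_i$. It exists because $P_i(q)>q$ and $p_i<\bar p$. By continuity, $\lambda_i>0$ and $P_i(\lambda_i)=p_i$. Put $q_j=\min_{i\ge j}\lambda_i$, and give each purchase at $t_i$ the positive weight $(p_i-q_i)/q_i$.

Fix a cohort $j$, write $q=q_j$, and choose $e\ge j$ with $\lambda_e=q$. Then:

- $q_i=q$ for $j\le i\le e$;
- $p_i\ge P_i(q)$ for all $i\ge j$, with equality at $i=e$.

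Let $\tilde p=\min_{j\le i\le e}p_i$, so that $P_1(q)\le\tilde p\le P_e(q)$. A member of cohort $j$ with $\tilde p<\theta<H_e(q)$ has a positive payoff at one of $t_j,\dots,t_e$. This buyer does not wait beyond $t_e$. If $\theta\le P_e(q)$, all later payoffs are non-positive, and otherwise (L1) applies. By (L2), the purchases of cohort $j$ have total weight at least
$$\alpha K_j\,\frac{\tilde p-q}{q}\,\big(v(\tilde p)-v(H_e(q))\big)\ge\frac{K_j\pi(q_j)}{q_j}.$$

Cohorts $j>j_0$ buy only at dates with index above $j_0$. Summing over these cohorts and using (13), we get
$$\sum_{i>j_0}\Big(\frac{B_i}{q_i}-n_i\Big)=\sum_{i>j_0}n_i\frac{p_i-q_i}{q_i}\ge\sum_{j>j_0}\frac{K_j\pi(q_j)}{q_j}\ge\sum_{j>j_0}\Big(\frac{B_j}{q_j}-X_j\Big).$$
This is the required inequality, so exactly $S$ units are sold. ∎

### 3.4 Constructing the ladder

**Lemma 5.** *Let $w$ be either reference propensity. Suppose the growth is at most $\rho$ and $\ln\rho<L(c)$. For any dates $t_1<\dots<t_m$ there are numbers $y_1\le\dots\le y_m$ and $h_1,\dots,h_m$ such that:*

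1. *$(y,h_j)$ is admissible for every $y\in[y_1,y_j]$;*
2. *for every concave strictly increasing $\Phi$, the numbers $P_j=\Phi(y_j)$ and $H_j=\Phi(h_j)$ satisfy (L1).*

*Proof.* Let $h_0$ attain the maximum in (6). Put $\ell_0=\ell(h_0)$, $u_0=u(h_0)$ and $z_0=(h_0-\ell_0)/(h_0-u_0)$. Define $y(z)$ and $h(z)$ by
$$y(z)=h_0-\frac{h_0-\ell_0}z,\qquad h(z)=h_0\qquad(1\le z\le z_0),$$
$$\int_{u_0}^{y(z)}f=\ln\frac z{z_0},\qquad h(z)=u^{-1}(y(z))\qquad(z_0\le z<e^{L(c)}).$$
Both functions are continuous and non-decreasing, and
$$\ell(h(z))\le\ell_0\le y(z)\le u(h(z)).\tag{15}$$
On both pieces $(zy(z))'=h(z)$; on the second piece this follows from (5). Hence for $z<z'$ we have $z'y(z')-zy(z)\ge(z'-z)h(z)$, that is,
$$z\,(h(z)-y(z))\ge z'\,(h(z)-y(z')).\tag{16}$$

Put $Z_1=1$ and $Z_{j+1}=(1+\eta)Z_j\max(1,\xi_{j+1}/\xi_j)$, with $\eta>0$ so small that $Z_m<e^{L(c)}$. Then $Z_j$ is strictly increasing and $\xi_j/Z_j$ is decreasing. Let $y_j=y(Z_j)$ and $h_j=h(Z_j)$. Part 1 follows from (15).

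For part 2 let $i>j$. We claim that $Z_j(H_j-P_j)\ge Z_i(H_j-P_i)$. This is clear if $y_i\ge h_j$. Otherwise it follows from (16), since the slope of $\Phi$ over $[y_j,h_j]$ is at least its slope over $[y_i,h_j]$.

As $Z_i>Z_j$, it follows that $Z_j(\theta-P_j)>Z_i(\theta-P_i)$ for $\theta<H_j$. If also $\theta>P_j$, the left side is positive, and $\xi_j/Z_j\ge\xi_i/Z_i$ gives (L1). ∎

*Proof of Theorem 1.* We use $w=w_1$.

(a) Choose $c$ with $1/A<c<1/A_{\rm reg}(\rho)$. Then $\ln\rho<L(c)$ by Lemma 1. For $0\le q<\bar p$ define
$$\Phi_q(y)=\begin{cases}q+(p_q-q)\,y,&0<y\le1,\\ v^{-1}(x_q/y),&y\ge1.\end{cases}$$
This function takes values in $(q,\bar p)$ and is continuous. It is strictly increasing in $y$ and non-decreasing in $q$.

It is also concave in $y$. For $y\ge1$,
$$\Phi_q(y)-q=\frac y{x_q}\Big(r\Big(\frac{x_q}y\Big)-q\,\frac{x_q}y\Big)$$
is the perspective of a concave function, hence concave. It is at most $y\pi(q)/x_q=(p_q-q)y$, with equality at $y=1$. So the slope does not increase at $y=1$.

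Take $y_j,h_j$ from Lemma 5, and put $P_j(q)=\Phi_q(y_j)$ and $H_j(q)=\Phi_q(h_j)$. Then (L1) holds. For $y\in[y_1,y_j]$, since $h_j>1$,
$$v(\Phi_q(y))-v(H_j(q))\ge x_q\big(w_1(y)-w_1(h_j)\big)\ge c\,x_q\max(1,1/y),\tag{17}$$
$$\Phi_q(y)-q\ge(p_q-q)\min(1,y).\tag{18}$$
Their product is (L2), and (17) at $q=0$ gives (L3). Lemma 4 now applies.

(b) Choose $c$ with $1/A_{\rm reg}(\rho)<c<\min(1,1/A)$, so that $L(c)<\ln\rho$. By Lemma 3 there is an $N$ for which no chain exists. The instance of Lemma 2 has the required property. ∎

## 4 The case of linear $v(p)$

Let $s_0=1+1/\sqrt2$ and define
$$A_{\rm lin}(\rho)=\begin{cases}\dfrac{\rho^2}{2\rho-1},&1\le\rho\le s_0,\\[8pt] s(s-1),\ \text{ where }\rho=s\,e^{2(s-1)^2-1},\ s\in[s_0,2],&s_0\le\rho\le2e,\\[6pt] \dfrac23\Big(2+\ln\dfrac\rho2\Big),&\rho\ge2e.\end{cases}$$

**Theorem 2.** *For the propensities $v(p)=\max(a-bp,0)$ with $0<a\le1$ and $b>0$, both parts of Theorem 1 hold with $A_{\rm lin}$ in place of $A_{\rm reg}$.*

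The model of [3] also allows $1<a<2$, with $v$ truncated at $1$. Such propensities are covered by Theorem 1(a), but we do not determine their exact threshold.

*Proof.* After changing the unit of price and absorbing $a$ into $\Lambda$, we may take $v=w_2$. We first compute $L(c)$. From $\ell(h-\ell)=c/4$ and (5), at all but finitely many points,
$$F'(h)=\frac1{h-2\ell}-\frac1{h-u}.$$
This has the sign of $2\ell-u$, which is decreasing in $h$ and positive at $h=\sqrt c$. So the maximum is at $h=1$ if $2\ell(1)\ge u(1)$, and otherwise at the point where $u=2\ell$. There are three cases.

- Let $c\ge2\sqrt2-2$. Then $2\ell(1)\ge u(1)$, and $e^{L}=(1+\sqrt{1-c})/c$.
- Let $\frac12\le c\le2\sqrt2-2$, and write $1/c=s(s-1)$ with $s\in[s_0,2]$. The maximum is at $u=2\ell=1/s$ and $h=u+c/2$. It equals $L=\ln s+2(s-1)^2-1$.
- Let $c\le\frac12$. The maximum is at $\ell=\sqrt{c/8}$, $u=2\ell$ and $h=3\ell$. It equals $L=\ln2+\frac3{2c}-2$.

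Thus $L$ decreases continuously and strictly from $\infty$ to $0$, and $L(1/A_{\rm lin}(\rho))=\ln\rho$ for $\rho>1$. Part (b) follows from Lemmas 2 and 3 as before.

For part (a), choose $c$ with $1/A<c<1/A_{\rm lin}(\rho)$, and use Lemma 5 with $\Phi_q(y)=q+(1-q)y$. For $y\in[y_1,y_j]$ and $p=\Phi_q(y)$,
$$(p-q)\big(v(p)-v(H_j(q))\big)=(1-q)^2y(h_j-y)\ge\frac{c(1-q)^2}4=c\,\pi(q).$$
This is (L2), and (L3) is the first inequality in (4). Lemma 4 completes the proof. ∎

## 5 The number of milestones

The loss is caused by the intermediate milestones. The next result bounds it in terms of their number alone. In particular, under its assumptions any $A>1$ suffices when $T$ is the only milestone date.

**Theorem 3.** *Let $v$ be regular, let $\zeta$ be non-decreasing, and let there be $k$ milestone dates, including $T$. Then every $A>k$ suffices for every plan, whatever the growth. For $k\ge2$ and $A<k$ there is such an instance, with a plan, in which (1) cannot be met with demand $A\Lambda$ and buyers who can wait.*

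*Proof.* Let $c=1/k$ and $y_j=k/(k+1-j)$. Put $h_j=y_{j+1}$ for $j<k$ and $h_k=\infty$. For any $m\le k$ dates define $P_j(q)=\Phi_q(y_j)$ and $H_j(q)=\Phi_q(h_j)$, with $\Phi_q$ from the proof of Theorem 1 and $\Phi_q(\infty)=\bar p$.

Condition (L1) holds because $P_i\ge H_j$ for $i>j$. For $1\le y\le y_j$ we have $w_1(y)-w_1(h_j)\ge1/k$, so (17) and (18) give (L2) and (L3). Lemma 4 proves the first claim.

For the second claim choose $c$ with $1/k<c<\min(1,1/A)$, and apply Lemma 2 with $w_1$ and $N=k-1$. In any chain, (8) gives $y_{i+1}\ge\gamma h_i$, so $w_1(h_i)\ge\gamma w_1(y_{i+1})$. By (4), $w_1(y_i)\ge c+\gamma w_1(y_{i+1})$. Together with $w_1(y_N)\ge c$ this yields
$$1\ge c\,(1+\gamma+\dots+\gamma^{k-1}).$$
As $\rho\to\infty$, the right side tends to $ck>1$. So for large $\rho$ no chain exists. ∎

## 6 Numerical illustrations

The table evaluates the formulas of Theorems 1 and 2. The entries are worst cases, and a particular project may need less.

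| growth $\rho$ | 1.1 | 1.3 | 1.5 | 2 |
|---|---|---|---|---|
| $A_{\rm lin}(\rho)$ | 1.008 | 1.056 | 1.125 | 1.32 |
| $A_{\rm reg}(\rho)$ | 1.43 | 1.78 | 2.02 | 2.44 |

For large growth, (3) gives $A_{\rm reg}(\rho)=\ln\rho+2.58\ldots+o(1)$, so both thresholds are logarithmic. For small growth they differ in order. Putting $s=1-\varepsilon$ in (3) gives $A_{\rm reg}-1\sim3\varepsilon$ and $\ln\rho\sim6\varepsilon^2$. Hence, as $\rho\to1$,
$$A_{\rm lin}(\rho)-1\sim(\ln\rho)^2,\qquad A_{\rm reg}(\rho)-1\sim\sqrt{\tfrac32\ln\rho}.$$
A linear model can therefore greatly understate the effect of waiting when the construction premium is small.

## 7 Further directions

The bounds above concern a single type of property, committed posted prices and buyers who can wait until $T$. Several extensions remain open.

- *Limited patience.* Step 3 of Lemma 4 relies on buyers staying until a later sale date. A population in which some buyers leave early needs a different argument.
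- *Other selling formats.* Our lower bounds concern posted prices. Lotteries or contracts that insure early buyers may reduce the thresholds.
- *Computation.* Lemma 4 obtains prices from a fixed point. It would be useful to have a direct algorithm for the optimal policy of a given instance, comparable to tracking the most stringent constraint.
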